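# MeanFE: Nested Group Means Simulate Every Deterministic Aggregation Operator

Claude

*Autonomous unpublished manuscript*

## Abstract

Automated feature generation builds group-by features from a short list of operators, whereas an expert may write any aggregation routine. We show that a single operator, GroupByThenMean, is complete when combined with the group size and row-wise transformations. Consider any deterministic operator that scans a group of at most $h$ rows, each of $L$ bits, with $s$ bits of memory. For every $r$, we construct $h^{1/r}\,\mathrm{poly}(s,L,1/\varepsilon)$ mean features of order at most $r$. With high probability, they determine an output that the operator itself gives on a $(1\pm\varepsilon)$-reweighting of the group. If the operator is order-invariant, they determine its exact output on the group. The exponent $1/r$ is optimal, already for the maximum. In streaming terms, deterministic insertion-only algorithms can be replaced by adaptive linear sketches. Earlier general reductions to linear sketches require the algorithm to support deletions. Our bounds concern the number of features, not running time.

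## 1 Introduction

Group-by features let a row of a table use information from the other rows that share its key. In a table of hospital visits, for example, we may describe a visit by the patient's mean number of diagnoses, the outcome of the patient's latest visit, or the drugs that the patient receives most often. Each description calls for a different aggregation operator. Tools such as OpenFE (Zhang et al., 2023) search over a fixed list of operators, while an expert can write a new one for each dataset.

Zhang et al. prove that GroupByThenMean makes a two-phase data model learnable when the target depends on a group mean. They remark that other statistics could be handled by adding operators. They also find that high-order features seldom help on their benchmarks. This leaves two questions. The first is whether any fixed list of operators can match every compact aggregation that an expert might write. The second is how much is lost by limiting the order of the features.

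This paper presents MeanFE, a construction that answers both questions. It takes the transition table of an operator and produces nested group means. The main difficulty is that a general operator is irreversible and may depend on the order of the rows, so its states have no linear structure. MeanFE finds enough structure on half of the group from a small sample, and then recurses on the other half. Our contributions are as follows:

- We simulate every deterministic one-pass operator, up to a $(1\pm\varepsilon)$-reweighting of the rows (Theorem 4.1). This covers approximation algorithms and promise problems, with no assumption on the data.
- We simulate every order-invariant operator exactly (Theorem 4.2).
- We show that the factor $h^{1/r}$ in both results is optimal (Theorem 4.3), and that fewer features can cost a constant in test loss (Corollary 5.1).
- We obtain a general way to make deterministic insertion-only algorithms handle deletions in $r$ passes (Corollary 5.2).

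## 2 Problem Definition

Let $U$ be the finite set of possible rows, and let $L=\lceil\log_2|U|\rceil$. A row includes its index in the table, so rows are distinct. A *group* is a set $x\subseteq U$ with $|x|\le h$, where $2\le h\le|U|$.

An *operator with $s\ge1$ bits* is a deterministic automaton over $U$ with at most $2^s$ states, a start state $q_0$, and an output map $\mathrm{out}$. We write $q\cdot w$ for the state reached from $q$ by the word $w$. The operator is *order-invariant* if, for words of length at most $h$, the value $\mathrm{out}(q_0\cdot w)$ depends only on the multiset of rows in $w$.

For $P\subseteq U$ and a key column $c$, the *count* of $P$ in a group $x$ is
$$|x\cap P|=\mathrm{Freq}(c)\times\mathrm{GroupByThenMean}(\mathbf 1_P,c).$$
A *mean program* of order $r$ and size $K$ obtains at most $K$ counts in $r$ rounds. The sets used in a round may depend on a random seed and on the counts from earlier rounds. The output is any function of the seed and the counts.

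In a table, such a program is a list of $K$ generated columns, each with $O(\log h)$ bits of precision. Each indicator $\mathbf 1_P$ is a row-wise function of the base features and the columns from earlier rounds. Our order counts only nested group-by operations, and row-wise functions are unrestricted. The problem is to find the smallest size at which programs of order $r$ can replace every operator with $s$ bits.

## 3 MeanFE

MeanFE has a pruning step and a reconstruction step (Algorithm 1).

> **Algorithm 1: MeanFE**
>
> **Input:** group $x$, order $r$, sample size $t$, pruning rule.
>
> Set $H=\lceil\log_2h\rceil$, $a=\lceil H/r\rceil$, $J=H-a$, $h_j=2^{H-j}$ and $x_0=x$.
>
> **Pruning step.** For $j=0,\dots,J-1$:
> 1. Draw each row of $x_j$ an independent $\mathrm{Poisson}(4t/h_j)$ number of times.
> 2. If there are fewer than $t$ draws, set $V_j=\emptyset$. Otherwise call level $j$ *active*, shuffle the draws, and pass the first $t$ to the pruning rule. It returns a set $V_j\subseteq U$.
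> 3. Set $X_j=x_j\cap V_j$ and $x_{j+1}=x_j\setminus V_j$.
>
> **Reconstruction step.** Read $x_J$. For each active level, obtain $|X_j|$, a fresh sample of $t$ independent uniform rows of $X_j$, and at most $t$ further counts. Compute the output.

### 3.1 The Pruning Step

The pruning rule sees a sample and names a set $V_j$ of rows that it can account for without reading them. This set will contain at least half of $x_j$. Samples are obtained from counts by sparse recovery. Oversampling by a factor $O(h^{1/r})$ lets one round serve $a$ levels, so pruning takes $r-1$ rounds.

### 3.2 The Reconstruction Step

#### 3.2.1 General Operators

The program steers the operator through a sequence of states using only sampled rows. A small sample must stand in for a long stream, so sampled rows are repeated, and the operator may count the repetitions. Our key lemma finds a state that does not certify many repetitions of any small set of rows. A minimax argument then shows that words spread over the whole group reach the same state.

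This gives two kinds of moves between states. *Bulk moves* overuse no row, but may underuse some unknown rows. *Insertion moves* come with a known set of rows, any of which can be inserted many times without changing the end state. They repair the deficits of the bulk moves, and the program never has to learn where those deficits are.

#### 3.2.2 Order-invariant Operators

Here a sample contains a small core of rows such that most other rows can be traded for a signed combination of core rows. Each trade borrows copies of core rows. We show that the sample is equivalent to a multiset with enough spare copies to carry out any number of trades. The sum of the signed combinations then determines the effect of all the traded rows.

## 4 Theoretical Power of Nested Means

Let $0<\varepsilon,\beta\le1/2$. We write $\mathrm{poly}$ for a polynomial in $s$, $L$, $1/\varepsilon$ and $\log(1/\beta)$ with absolute constants. All proofs are in the appendix.

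**Theorem 4.1.** *For every operator with $s$ bits there is $\Lambda_0\le h\cdot\mathrm{poly}$ such that the following holds for all integers $r\ge1$ and $\Lambda\ge\Lambda_0$. There is a mean program of order $r$ and size $h^{1/r}\cdot\mathrm{poly}$ that outputs a state $q$. For every group $x$, with probability at least $1-\beta$, we have $q=q_0\cdot w$ for some word $w$ over $x$ in which every row of $x$ occurs between $(1-\varepsilon)\Lambda$ and $(1+\varepsilon)\Lambda$ times.*

The word contains every row of the group and no other row. So the guarantee is meaningful even when the answer depends on a single outlier. For order-invariant operators, neither repetition nor reweighting is needed.

**Theorem 4.2.** *For every order-invariant operator with $s$ bits and every $r\ge1$, there is a mean program of order $r$ and size*
$$O\Big(h^{1/r}L^2\big((s+L)^3+\log(1/\beta)\big)\Big)$$
*that, for every group $x$, returns the operator's output on $x$ with probability at least $1-\beta$.*

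In the other direction, let rows be pairs (time, flag) in $U=[h]\times\{0,1\}$, ordered lexicographically. Let $\mathrm{Last}(x)$ be the flag of the largest row. It is computed by GroupByThenMax with $O(\log h)$ bits, and reweighting does not change it.

**Theorem 4.3.** *A mean program of order $r$ that computes $\mathrm{Last}(x)$ with probability at least $2/3$ on every nonempty group has size at least*
$$\frac{\lfloor h^{1/r}\rfloor}{18r^2\ln(4h+1)}.$$

Suppose that $s$, $L$, $1/\varepsilon$ and $\log(1/\beta)$ are polylogarithmic in $h$. For fixed $r$, the optimal worst-case size is then $h^{1/r+o(1)}$. Polylogarithmic size requires order $\Omega(\log h/\log\log h)$, and order $O(\log h/\log\log h)$ suffices.

## 5 Analysis and Discussion

**Which Operators Are Covered?** Theorem 4.2 covers minima, maxima, moments, top-$k$ lists and aggregation in any commutative monoid with $2^s$ elements. It also covers randomized sketches that are order-invariant once their hash functions are fixed, such as MinHash and HyperLogLog.

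Theorem 4.1 covers deterministic summaries whose guarantees hold in every order, including the usual summaries for quantiles and frequent items, and finite-precision coresets. The operator only needs to be correct on streams of length at most $2\Lambda h$. The reweighting changes the fraction of rows in any set by at most $\varepsilon$. It multiplies any sum of nonnegative row costs by $(1\pm\varepsilon)\Lambda$. Guarantees stated in these terms therefore pass to $x$ with an additional error $O(\varepsilon)$.

**Are High-order Features Necessary?** In the two-phase process of Zhang et al. (2023), each group first draws a distribution and then draws $h$ independent rows from it. We consider targets in $[0,1]$, squared loss, and predictors that see a row together with its generated features.

**Corollary 5.1.**

*(a) Fix any distribution of labeled groups, any order-invariant operator with $s$ bits, and any $[0,1]$-valued predictor that uses its output. Some deterministic mean program of order $r$, with the size in Theorem 4.2, achieves the same expected test loss up to $\beta$.*

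*(b) Fix $r$ and $c<1/r$. There are two-phase models, whose target is a function of the group's distribution, in which one GroupByThenMax feature achieves expected loss at most $1/h$. In these models, every mean program of order $r$ and size at most $h^c$ has expected loss at least $1/4-o(1)$, whatever the predictor.*

Thus an additional compact operator can save at most a factor of about $h^{1/r}$ in the number of features, and sometimes it saves that much. A long operator list is valuable at first order, and its worst-case value falls quickly as the order grows.

**Tables with Deletions.** Counts can be maintained when rows are removed, even if the original operator cannot.

**Corollary 5.2.** *Let a stream of insertions and deletions have net content $x$. The outputs in Theorems 4.1 and 4.2 can be computed by a nonuniform randomized algorithm with $r$ passes and $h^{1/r}\cdot\mathrm{poly}$ bits, including its random bits.*

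## 6 Related Work

Deep Feature Synthesis (Kanter & Veeramachaneni, 2015) and OpenFE use fixed lists of aggregations. Cucumides & Geerts (2026) and Huang et al. (2026) discuss limitations of such lists. In learning on sets, sum pooling is universal (Zaheer et al., 2017), but continuous representations need dimension at least the set size (Wagstaff et al., 2019). Related limitations motivate multiple aggregators (Corso et al., 2020) and learned commutative monoids (Ong & Veličković, 2022). These limitations concern a single aggregation layer. Theorem 4.2 shows that a few nested sums simulate every finite commutative monoid, with size polylogarithmic in the monoid and group sizes.

The closest results are reductions from streaming algorithms to linear sketches (Ganguly, 2008; Li et al., 2014; Ai et al., 2016; Hosseini et al., 2019; Kallaugher & Price, 2020; see also Gribelyuk et al., 2026). They give a single sketch, and several allow randomized algorithms. However, they all assume that updates can be undone, through deletions or modular arithmetic. This excludes even the running maximum. We assume only insertions, and Theorem 4.3 shows that adaptivity is then unavoidable. For insertion-only algorithms, Feldman et al. (2010) turn deterministic order-invariant computations into mergeable ones, but the merge operation is arbitrary.

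Several ingredients of our proofs are known:

- Sampling and then discarding the rows that the sample explains is in the spirit of Clarkson (1995).
- Wang (2024) labels automaton states by the extreme counts that reach them. Lemma B.1 combines such labels with the random-order argument of Paturi et al. (1997). Its case $k=1$ is related to finding duplicates (Tarui, 2007).
- Insertion moves play the role of absorbers (Rödl et al., 2006) and use a merge-and-reduce summary (Bagchi et al., 2007).
- Appendix C uses the exchange argument of Eisenbrand & Shmonin (2006), and uses the Steinitz lemma much as Eisenbrand & Weismantel (2018) do.
- Theorem 4.3 is a round elimination argument (Miltersen et al., 1998), and similar bounds are known for multi-pass streams (Guha & McGregor, 2008). We include it to show that the two simulation theorems are tight.

## 7 Conclusion & Limitations

Nested group means simulate every deterministic aggregation operator of small memory, and restricting the order to $r$ costs a factor of about $h^{1/r}$.

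The results have three limitations. 1) The row-wise functions and the decoder are found by exhaustive search. We do not show that they are short formulas or that OpenFE would find them, and the polynomials and constants are large. 2) For order-dependent operators we need the reweighting, so Theorem 4.1 is useful only for guarantees that are stable under it. 3) We do not cover operators that are both randomized and order-dependent, or that are accurate only in random order.

## References

- Ai, Hu, Li, Woodruff. New characterizations in turnstile streams with applications. CCC, 2016.
- Bagchi, Chaudhary, Eppstein, Goodrich. Deterministic sampling and range counting in geometric data streams. ACM Trans. Algorithms, 2007.
- Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. JACM, 1995.
- Corso, Cavalleri, Beaini, Liò, Veličković. Principal neighbourhood aggregation for graph nets. NeurIPS, 2020.
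- Cucumides, Geerts. Grables: When graph structure helps tabular prediction. arXiv:2602.03945, 2026.
- Eisenbrand, Shmonin. Carathéodory bounds for integer cones. Oper. Res. Lett., 2006.
- Eisenbrand, Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. SODA, 2018.
- Feldman, Muthukrishnan, Sidiropoulos, Stein, Svitkina. On distributing symmetric streaming computations. ACM Trans. Algorithms, 2010.
- Ganguly. Lower bounds on frequency estimation of data streams. CSR, 2008.
- Gribelyuk, Lin, Woodruff, Yu, Zhou. Adversarial robustness for small frequency moments and a weak equivalence theorem for turnstile streams. arXiv:2607.06312, 2026.
- Grinberg, Sevast'yanov. Value of the Steinitz constant. Funct. Anal. Appl., 1980.
- Guha, McGregor. Tight lower bounds for multi-pass stream computation via pass elimination. ICALP, 2008.
- Hosseini, Lovett, Yaroslavtsev. Optimality of linear sketching under modular updates. CCC, 2019.
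- Huang, Tichelman, Kim, Olejniczak, Ceylan. RelAgent: LLM agents as data scientists for relational learning. arXiv:2605.07840, 2026.
- Kallaugher, Price. Separations and equivalences between turnstile streaming and linear sketching. STOC, 2020.
- Kanter, Veeramachaneni. Deep feature synthesis: Towards automating data science endeavors. DSAA, 2015.
- Li, Nguyen, Woodruff. Turnstile streaming algorithms might as well be linear sketches. STOC, 2014.
- Miltersen, Nisan, Safra, Wigderson. On data structures and asymmetric communication complexity. JCSS, 1998.
- Newman. Private vs. common random bits in communication complexity. Inf. Process. Lett., 1991.
- Ong, Veličković. Learnable commutative monoids for graph neural networks. LoG, 2022.
- Paturi, Pudlák, Zane. Satisfiability coding lemma. FOCS, 1997.
- Rödl, Ruciński, Szemerédi. A Dirac-type theorem for 3-uniform hypergraphs. Combin. Probab. Comput., 2006.
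- Tarui. Finding a duplicate and a missing item in a stream. TAMC, 2007.
- Wagstaff, Fuchs, Engelcke, Posner, Osborne. On the limitations of representing functions on sets. ICML, 2019.
- Wang. Tight streaming lower bounds for deterministic approximate counting. arXiv:2406.12149, 2024.
- Zaheer, Kottur, Ravanbakhsh, Póczos, Salakhutdinov, Smola. Deep sets. NeurIPS, 2017.
- Zhang, Zhang, Fan, Luo, Liu, Liu, Cao, Li. OpenFE: Automated feature generation with expert-level performance. ICML, 2023.

## Appendix A: Implementation by Counts

Throughout the appendix, $\beta'=\beta/(4L)$. Given the number of Poisson draws from a set, the shuffled draws are independent and uniform. So at an active level, conditionally on the past, the pruning rule receives $t$ independent uniform rows of $x_j$. The rule may use the seed and its results from earlier levels.

**Lemma A.1.** *Let $t\ge6\ln(4/\beta')$. Suppose that at each active level the rule achieves $|X_j|\ge|x_j|/2$ with conditional probability at least $1-\beta'$. Then there is a mean program of order $r$ and size $O(h^{1/r}tL^2)$ such that, except with probability $2L\beta'$, it carries out Algorithm 1 and every active level satisfies*
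$$h_j/8\le|x_j|\le h_j,\qquad |X_j|\ge|x_j|/2.\tag{1}$$

*Proof.* Two distinct sets have different counts in a uniformly random subset of $U$ with probability at least $1/2$. By a union bound, some $O(mL)$ subsets distinguish all sets of size at most $m$. Hence, for any known $W\subseteq U$, one round of $O(mL)$ counts either recovers $x\cap W$ or reports that $|x\cap W|>m$. We call $m$ the capacity. The program stops with an arbitrary output if a capacity is exceeded.

We maintain $|x_j|\le h_j$. If $|x_j|>h_j/2$, the expected number of draws exceeds $2t$, so the level is active except with probability $e^{-t/4}$. If $|x_j|<h_j/8$, the expectation is below $t/2$, so the level is inactive except with probability $e^{-t/6}$. Outside these events and a failure of the rule, (1) holds at active levels and $|x_{j+1}|\le h_{j+1}$.

The seed assigns independent Poisson multiplicities to all of $U$ at every level. Level $j$ is served in round $\lfloor j/a\rfloor+1$, which is at most $r-1$ because $J\le(r-1)a$. Put $j_0=a\lfloor j/a\rfloor$. The sets $V_0,\dots,V_{j_0-1}$ are known before this round. So we can recover the rows of $x_{j_0}$ with positive level-$j$ multiplicity, using capacity $8t\,2^{j-j_0}$. This is at least twice their expected number, so it is exceeded with probability at most $e^{-t}$. After the round, the program processes its levels in order, each time discarding the rows outside $x_j$.

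In round $r$ we read $x_J$ with capacity $h_J=2^a$. We sample each active $X_j$ at Poisson rate $32t/h_j$ with capacity $64t$. By (1), the expected number of draws lies in $[2t,32t]$. A shortage and an overflow each have probability at most $e^{-t/4}$. The remaining counts are taken in the same round.

There are at most $L$ levels, each failing with probability at most $\beta'+4e^{-t/6}\le2\beta'$. The size bound follows from $2^a\le4h^{1/r}$. ∎

## Appendix B: Simulation of General Operators

We write $\#w$ for the vector of occurrence counts of a word $w$. In this appendix, $X$ denotes a nonempty set of at most $h$ rows.

### B.1 States That Hide Repetitions

Fix $0<\delta\le1/2$. A *sweep* of the alphabet $[T]$ is a strictly increasing sequence of at least $(1-\delta)T$ letters.

**Lemma B.1.** *Consider a deterministic automaton over $[T]$ with at most $2^S$ states. Let $k,n\ge1$ be integers, let $A=\lceil11k^2/\delta\rceil$, and suppose that*
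$$T>\frac{2k}{\delta}\big(S+\log_2(2kn)\big).\tag{2}$$
*For every state $q$ there is a state $q^*$ with the following property. For every $R\subseteq[T]$ with $|R|\le k$, some concatenation of $n$ sweeps leads from $q$ to $q^*$ and contains at most $kA$ occurrences of letters from $R$.*

*Proof.* All sets $R$ below have size at most $k$. A *node* is a pair $\nu=(i,p)$ such that some $i$ sweeps lead from $q$ to $p$. Let $a_\nu(R)$ be the least number of occurrences of letters from $R$ among all such sequences of $i$ sweeps.

For a budget vector $b\in[A]^T$, put $b(R)=\sum_{j\in R}b_j$. Call $\nu$ *affordable* if $a_\nu(R)\le b(R)$ for all $R$. Call a letter *critical* for $\nu$ if it lies in some $R$ with $b(R)-a_\nu(R)<k$. Call $\nu$ *blocked* if it is affordable and has more than $\delta T$ critical letters.

Fix $\nu$ and choose $b$ uniformly. We claim that
$$\Pr[\nu\text{ is blocked}]\le2k\,2^{-\delta T/(2k)}.\tag{3}$$
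Choose an independent uniform ordering of $[T]$, and define
$$m_j=\max\{a_\nu(R)-b(R\setminus\{j\}):\ j\text{ is the last element of }R\}.$$
Call $j$ a *hit* if $m_j\le b_j<m_j+k$. For a fixed ordering, $m_j$ depends only on the budgets of earlier letters. So the number of hits is stochastically dominated by $\mathrm{Bin}(T,k/A)$. It is at least $\delta T/(2k)$ with probability at most
$$\Big(\frac{2ek^2}{\delta A}\Big)^{\delta T/(2k)}\le2^{-\delta T/(2k)}.$$

Now fix a vector $b$ for which $\nu$ is blocked, with $c>\delta T$ critical letters. Choose a witnessing set for each of them. If a critical letter $j$ is last in its witnessing set, then it is a hit: affordability gives $b_j\ge m_j$, and the witness gives $b_j<m_j+k$. The number of such letters is at most $c$ and has expectation at least $c/k$. So it is at least $c/(2k)$ with probability at least $1/(2k)$. Comparing the two bounds proves (3).

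There are at most $n2^S$ nodes with $i<n$. By (2) and (3), some $b$ blocks none of them. Fix this $b$. The node $(0,q)$ is affordable. At an affordable node $\nu$ with $i<n$, the noncritical letters form a sweep $I$. It leads to a node $\nu'$ with
$$a_{\nu'}(R)\le a_\nu(R)+|R\cap I|.$$
If $R$ meets $I$, then $b(R)-a_\nu(R)\ge k\ge|R\cap I|$. So $\nu'$ is affordable. After $n$ steps we reach an affordable node $(n,q^*)$, and $b(R)\le kA$ finishes the proof. ∎

### B.2 From the Sample to the Group

**Lemma B.2.** *Fix $N$ finite families of vectors in $\mathbb R_{\ge0}^X$. Then draw independent words $G_1,\dots,G_T$, each consisting of $\ell$ independent uniform rows of $X$. With probability at least $1-2Ne^{-\delta^2k/6}$, the following holds for each family $\mathcal F$.*

*Suppose that for every $R\subseteq[T]$ with $|R|\le k$ there are $v\in\mathcal F$ and $c_1,\dots,c_T\in[0,n]$ with*
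$$v\le\sum_ic_i\,\#G_i\quad\text{coordinatewise},\qquad\sum_{i\in R}c_i\le\delta n/h.$$
*Then the convex hull of $\mathcal F$ contains a vector whose entries are all at most $(1+2\delta)nT\ell/|X|$.*

*Proof.* Put $\mu=T\ell/|X|$. Consider a nonempty family for which the conclusion is false. By the minimax theorem, there is a probability vector $\omega$ on $X$ with $\langle\omega,v\rangle>(1+2\delta)n\mu$ for all $v\in\mathcal F$. We fix $\omega$ before drawing the sample.

The variables $\xi_i=\langle\omega,\#G_i\rangle$ are independent, lie in $[0,\ell]$, and have total mean $\mu$. Let $\theta=2\mu/k$ and $R=\{i:\xi_i>\theta\}$. Both $|R|$ and $\sum_i\min(\xi_i/\theta,1)$ are sums of independent $[0,1]$ variables with mean at most $k/2$. By the Chernoff bound, except with probability $2e^{-\delta^2k/6}$,
$$|R|\le k\qquad\text{and}\qquad\sum_{i\notin R}\xi_i\le(1+\delta)\mu.$$
If the hypothesis held for this $R$, we would get
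$$\langle\omega,v\rangle\le(1+\delta)n\mu+\delta n\ell/h\le(1+2\delta)n\mu,$$
a contradiction. A union bound over the families completes the proof. ∎

### B.3 Bulk Moves

**Lemma B.3.** *There are $T\le\mathrm{poly}/\delta^{O(1)}$, $\lambda\le h\cdot\mathrm{poly}/\delta^{O(1)}$, and a rule that maps a sample of $T$ rows and a state $q$ to a state $q^*$, with the following property. If the sample is independent and uniform in $X$, then with probability at least $1-\beta'$, for every $q$ there is a random word over $X$ that:*

1. *always leads from $q$ to $q^*$ and has length in $[(1-\delta)\lambda,\lambda]$;*
2. *contains each row at most $(1+2\delta)\lambda/|X|$ times in expectation.*

*Proof.* Take $k=\lceil6\delta^{-2}\ln(2\cdot4^s/\beta')\rceil$, let $A$ be as in Lemma B.1, and put $n=\lceil kAh/\delta\rceil$. Let $T$ be the least integer satisfying (2) with $S=s$, and put $\lambda=nT$. Let letter $i$ act as the $i$-th sampled row, and take $q^*$ from Lemma B.1.

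For each pair $(q,q')$, consider the occurrence vectors of all words over $X$ that lead from $q$ to $q'$ and have length in $[(1-\delta)\lambda,\lambda]$. These at most $4^s$ families do not depend on the sample. Apply Lemma B.2 with $\ell=1$. The family of $(q,q^*)$ meets its hypothesis, with $c_i$ the number of uses of letter $i$, because $kA\le\delta n/h$. The resulting convex combination defines the random word. ∎

### B.4 Insertion Moves

The symbol $*$ below means that no row is inserted.

**Lemma B.4.** *There are $\ell=O(s)$, $\lambda'\le h\cdot\mathrm{poly}$, and a randomized rule that maps a sample of $\mathrm{poly}$ rows and a state $q$ to a state $q^*$ and a set $V(q)\subseteq U$, with the following property. If the sample is independent and uniform in $X$, then with probability at least $1-\beta'$, for every $q$:*

1. *$|V(q)\cap X|\ge\frac34|X|$.*
2. *For each $u\in(V(q)\cap X)\cup\{*\}$ there is a random word over $X$ that always leads from $q$ to $q^*$ and has length at most $(\ell+1)\lambda'$. Each row other than $u$ occurs at most $2\ell\lambda'/|X|$ times in expectation. If $u\ne*$, then $u$ occurs at least $\lambda'/5$ times.*

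*Proof.* We use Lemmas B.1 and B.2 with $\delta=1/2$. Set
$$\ell=\lceil2e^{60}s\rceil,\quad N=4^s(h+1),\quad k=\lceil24\ln(4N/\beta')\rceil,\quad A=22k^2,\quad n=2kAh.$$
We choose $T$ in Step 3 and put $\lambda'=nT$. Split the sample into blocks $G_1,\dots,G_T$ of $\ell$ rows. Let $w_i$ be a random subsequence of $G_i$ that keeps each position independently with probability $1/2$. Letter $i$ acts on states as the word $w_i$.

Let $I(p,i)$ be the set of rows $u\in U$ such that inserting $u$ somewhere in some subsequence of $G_i$ gives a word leading from $p$ to $p\cdot w_i$. This set can be computed without knowing $X$.

*Step 1: most rows can be inserted in one block.* We claim that, for fixed $p$ and $i$,
$$\mathbb E\,\frac{|X\setminus I(p,i)|}{|X|}\le\frac{2s}{\ell+1}\le e^{-60}.\tag{4}$$
Draw $\ell+1$ independent uniform rows. Partition the selectors $\sigma\in\{0,1\}^{\ell+1}$ by the state to which the selected subsequence leads from $p$. Call a position *absent* from a class if every selector in the class is zero there. A class with $z$ absent positions has measure at most $2^{-z}$. So for uniform $\sigma$, the expected number of positions absent from its class is at most the entropy of the class, which is at most $s$ bits.

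Choose a uniform position $j$ and condition on $\sigma_j=0$. Position $j$ is then absent with probability at most $2s/(\ell+1)$. Under this conditioning, the other rows and the selected subsequence are distributed as $(G_i,w_i)$, and the $j$-th row is an independent uniform $u\in X$. If $j$ is not absent, then $u\in I(p,i)$. This proves (4).

*Step 2: the same holds along every sweep.* Fix a start state and a sweep. For a letter $i$ of the sweep, let $p_i$ be the state before it, and put $\xi_i=|X\setminus I(p_i,i)|/|X|$. The state $p_i$ depends only on earlier blocks and their subsequences. Conditionally on these, (4) gives $\mathbb E\,e^{60\xi_i}\le1+e^{60}\,\mathbb E\xi_i\le2$. Hence $\Pr[\sum_i\xi_i>T/20]\le2^Te^{-3T}$. There are at most $2^{s+T}$ choices of start state and sweep. So, except with probability $2^s5^{-T}$,
$$\sum_i\xi_i\le T/20\quad\text{for every start state and every sweep.}\tag{5}$$

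*Step 3: recording the insertable rows.* The sequence of sweeps in Lemma B.1 depends on $R$, but $V(q)$ must not. We therefore add to the state a deterministic summary of the pairs $(p,i)$ visited so far. For up to $nT$ steps and every $u\in U$, it estimates within $1/10$ the fraction of steps with $u\in I(p,i)$.

The summary has $D=\lceil\log_2(nT)\rceil+1$ slots. Slot $j$ is empty or holds a list of $m=O(D^2L)$ pairs that represents $2^j$ steps. A new pair enters slot $0$ as $m$ copies. Two lists in one slot are replaced by one list in the next slot, chosen so that for every $u$ its fraction is within $1/(10D)$ of their average. Such a list exists by Hoeffding's inequality and a union bound over $U$. Each list passes through at most $D$ merges, so the weighted average of the slots has error at most $1/10$.

The augmented automaton has $S=O(D^3L(s+\log T))$ bits. Since $S$ grows only polylogarithmically with $T$, some $T\le\mathrm{poly}$ satisfies both (2) and $2^s5^{-T}\le\beta'/2$.

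*Step 4: the move.* Apply Lemma B.1 to the augmented automaton, starting from $q$ with an empty summary. We get a state $q^*$ together with a summary. Let $V(q)$ be the set of rows whose estimate is at least $1/2$.

Any $n$ sweeps reaching this augmented state have at least $nT/2$ steps. By (5), the fraction of steps at which $u$ cannot be inserted is at most $1/10$ on average over $u\in X$. For at least three quarters of $X$ it is at most $2/5$. These rows lie in $V(q)$, which proves part 1.

For each $(q,q',u)$ with $u\in X\cup\{*\}$, consider all words over $X$ from $q$ to $q'$ of length at most $(\ell+1)\lambda'$. If $u\ne*$, require at least $\lambda'/5$ occurrences of $u$. Take their occurrence vectors, with coordinate $u$ set to zero when $u\ne*$. These at most $N$ families do not depend on the sample, so Lemma B.2 applies except with probability $\beta'/2$.

Fix $u\in V(q)\cap X$ and $|R|\le k$, and take the $n$ sweeps that Lemma B.1 provides for $R$. They end with the same summary, so $u$ can be inserted in at least $2/5$ of their steps. This is at least $\lambda'/5$ steps. Insert $u$ at each of them, and use $w_i$ at the other steps. For $u=*$, use $w_i$ throughout.

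Apart from the inserted copies of $u$, each step with letter $i$ uses a subsequence of $G_i$. Each letter is used at most $n$ times, and the letters of $R$ are used at most $kA=n/(2h)$ times in total. So the family of $(q,q^*,u)$ meets the hypothesis of Lemma B.2. This proves part 2. ∎

### B.5 Proof of Theorem 4.1

Take $\ell,\lambda'$ from Lemma B.4. Set $\eta=\varepsilon/(64\ell L)$, and take $\lambda$ from Lemma B.3 with $\delta=\eta/40$. Put
$$\lambda_{\max}=\max\{\lambda,(\ell+1)\lambda'\},\qquad\Lambda_0=\max\{\lambda'/\eta,\ \lambda/\delta,\ 18\varepsilon^{-2}\lambda_{\max}\ln(4h)\}.$$
Then $\Lambda_0\le h\cdot\mathrm{poly}$. Let $t\le\mathrm{poly}$ be large enough for Lemmas A.1, B.3 and B.4. Surplus draws are ignored.

*The program.* It keeps a current state, initially $q_0$. At an active level $j$, it uses its sample from $x_j$ to make
$$m_j=\lceil\eta\Lambda h_j/\lambda'\rceil\le2\eta\Lambda h_j/\lambda'$$
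consecutive insertion moves. The set $V_j$ consists of the rows that lie in at least half of the $m_j$ sets $V(q)$ of these moves. Part 1 of Lemma B.4 and Markov's inequality give $|X_j|\ge|x_j|/2$, so Lemma A.1 applies.

After all pruning levels, for each active level $j$ it uses the fresh sample from $X_j$ to make
$$m_j'=\Big\lfloor\frac{\Lambda|X_j|}{(1+2\delta)\lambda}\Big\rfloor$$
consecutive bulk moves. Finally it feeds $\Lambda$ copies of each row of $x_J$ to the operator and outputs the resulting state.

With probability at least $1-4L\beta'=1-\beta$, the conclusions of Lemmas A.1, B.3 and B.4 hold at all levels. Fix such an outcome. We now choose a word for each move, independently. Every choice will lead to the same final state.

*Words for bulk moves.* Use the random words of Lemma B.3. For $u\in X_j$, write the expected number of occurrences in the bulk moves of level $j$ as $\Lambda-\Delta(u)$. Then $\Delta(u)\ge0$. The total length of these moves is at least
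$$m_j'(1-\delta)\lambda\ge(1-3\delta)\Lambda|X_j|-\lambda\ge(1-4\delta)\Lambda|X_j|.$$
Therefore $\sum_{u\in X_j}\Delta(u)\le4\delta\Lambda h_j$. The bulk moves of other levels do not contain $u$, since the sets $X_j$ are disjoint.

*Words for insertion moves.* A row $u\in X_j$ lies in the set $V(q)$ of $N_u\ge m_j/2$ insertion moves of level $j$. For such a move $i$, let $\rho_{i,u}\ge\lambda'/5$ be the expected number of copies of $u$ in the random word that Lemma B.4 gives for $u$. In move $i$, use that random word with probability $\Delta(u)/(N_u\rho_{i,u})$. With the remaining probability, use the random word for $*$. This is a valid distribution, because
$$\sum_u\frac{\Delta(u)}{N_u\rho_{i,u}}\le\frac{10\cdot4\delta\Lambda h_j}{m_j\lambda'}\le\frac{40\delta}{\eta}=1.$$

The words chosen for $u$ contribute exactly $\Delta(u)$ copies of $u$ in expectation. By (1), all other insertion words contribute, to any given row, an expected number of copies at most
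$$\sum_{j\text{ active}}m_j\frac{2\ell\lambda'}{|x_j|}\le32\eta\ell L\Lambda=\varepsilon\Lambda/2.$$
So every row of $x$, including those of $x_J$, has expected total count in $[\Lambda,(1+\varepsilon/2)\Lambda]$.

*Concentration.* Each total count is a constant plus a sum of independent variables in $[0,\lambda_{\max}]$, and its variance is at most $2\Lambda\lambda_{\max}$. By Bernstein's inequality, it differs from its mean by more than $\varepsilon\Lambda/2$ with probability at most
$$2\exp\Big(-\frac{\varepsilon^2\Lambda}{18\lambda_{\max}}\Big)\le\frac1{2h}.$$
Hence some choice of words puts all counts in $[(1-\varepsilon)\Lambda,(1+\varepsilon)\Lambda]$. Their concatenation, followed by the copies of $x_J$, is the required word $w$. ∎

## Appendix C: Exact Simulation of Order-invariant Operators

For a multiset $y$ over $U$, let $f(y)$ be the operator's output if $|y|\le h$, and a new symbol otherwise. Write $y\equiv y'$ if $f(y+v)=f(y'+v)$ for every multiset $v$. This equivalence is preserved by adding a multiset to both sides.

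Two multisets of equal size at most $h$ are equivalent if their sorted words reach the same state. All multisets larger than $h$ are equivalent. So there are at most $(h+1)2^s+1\le2^S$ classes, where $S=s+L+1$.

Say that $y$ *divides* $y'$ if $y+v\equiv y'$ for some $v$. A set $C$ *spans* a row $u$ if $u+A\equiv B$ for some subsets $A,B\subseteq C$. Put $d=16S$ and $D=d+1$. We write $D\cdot C$ for $D$ copies of every row of $C$.

**Lemma C.1.** *Let $n=16SD$. Every set $Y$ of at least $8Dn$ rows contains a set $C$, called a core, such that $|C|\le d$, $D\cdot C$ divides $Y$, and $C$ spans at least three quarters of $Y$.*

*Proof.* We first prove two facts about any set $Z$ of rows.

(i) *At most $S$ rows of $Z$ are not spanned by the other rows of $Z$.* Otherwise, among $S+1$ such rows, two distinct subsets are equivalent. A row in their symmetric difference is then spanned by the others, a contradiction.

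(ii) *Call $g\in Z$ rich in $Z$ if $D\cdot\{g\}$ divides $Z$. At most $SD$ rows are not rich.* Let $Z'$ be the set of rows that are not rich. Consider all multisets $y\equiv Z'$ supported on $Z'$. Each divides $Z$, so all its multiplicities are below $D$. Choose $y$ in this finite collection to maximize $(|y|,y(u_1),y(u_2),\dots)$ lexicographically. If its support had more than $S$ rows, it would contain distinct subsets $A\equiv B$. Both $y-A+B$ and $y-B+A$ would lie in the collection, and one of them would be larger than $y$. Hence $|Z'|\le|y|\le SD$.

Now choose uniformly random disjoint $n$-subsets $Y_0,\dots,Y_d$ of $Y$, and a uniform row $g_i$ in each. Call $g_i$ rich if it is rich in $Y_i$. Let $C$ consist of the rich rows among $g_1,\dots,g_d$. Since the $Y_i$ are disjoint, $D\cdot C$ divides $Y$.

By (ii), $g_0$ fails to be rich with probability at most $1/16$. Apply (i) to the rich rows among $g_0,\dots,g_d$. By symmetry, $g_0$ is rich but not spanned by $C$ with probability at most $S/(d+1)\le1/16$.

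Given $Y_1,\dots,Y_d$ and $g_1,\dots,g_d$, the row $g_0$ is uniform in the rest of $Y$. So for some outcome, at most $|Y|/8$ rows of the rest are not spanned. The sets $Y_1,\dots,Y_d$ contain at most $|Y|/8$ further rows. ∎

For each row $u$ spanned by $C$, fix a relation $u+A_u\equiv B_u$, and put $z(u)=\mathbf 1_{B_u}-\mathbf 1_{A_u}\in\{-1,0,1\}^C$. Extend $z$ additively to multisets.

**Lemma C.2.** *Suppose that $|C|\le d$ and that $D\cdot C$ divides $Y$. If $y,y'$ are multisets of rows spanned by $C$ and $z(y)=z(y')$, then $Y+y\equiv Y+y'$.*

*Proof.* We use the Steinitz lemma in the form of Grinberg & Sevast'yanov (1980): in a normed space of dimension at most $d$, vectors of norm at most $1$ that sum to zero can be ordered so that every partial sum has norm at most $d$.

Apply it in the sup norm to the vectors $z(u)$ for $u\in y$ and $-z(u)$ for $u\in y'$. Start from $y+c$ with $c=D\cdot C$, and add the vectors to $c$ in that order. Every multiplicity of $c$ stays at least $D-d=1$, so $c$ always contains every subset of $C$.

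At a step for $u\in y$, the relation gives $u+c\equiv c+z(u)$, which removes $u$. At a step for $u\in y'$, it gives $c\equiv u+(c-z(u))$, which adds $u$. At the end, $c$ has its initial value. So $y+D\cdot C\equiv y'+D\cdot C$. Adding a multiset $v$ with $D\cdot C+v\equiv Y$ proves the claim. ∎

*Proof of Theorem 4.2.* Choose $m=O(S^3+\log(1/\beta'))$ such that
$$m\ge8Dn\qquad\text{and}\qquad(|U|+1)^de^{-m/8}\le\beta'/4.$$
Put $t=4m$. The pruning rule has two cases:

- If the sample has fewer than $m$ distinct rows, $V_j$ is the set of sampled rows.
- Otherwise, let $Y$ be its first $m$ distinct rows, and let $C$ be a core of $Y$. Then $V_j$ consists of $Y$ and all rows of $U$ spanned by $C$.

While less than half of $x_j$ has been seen, each draw is new with probability more than $1/2$. So the first case occurs with $|X_j|<|x_j|/2$ with probability at most $\Pr[\mathrm{Bin}(4m,1/2)<m]\le e^{-m/2}$.

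The second case requires $|x_j|\ge m$. Extend the sample to an infinite sequence. Its first $m$ distinct rows form a uniform $m$-subset of $x_j$. By Hoeffding's inequality for sampling without replacement, a fixed $C$ that spans less than half of $x_j$ spans three quarters of this subset with probability at most $e^{-m/8}$. There are at most $(|U|+1)^d$ choices of $C$. Hence the rule fails with probability at most $\beta'$, and Lemma A.1 gives the stated size.

In the first case, $X_j$ is known. In the second case, the program obtains $z(X_j\setminus Y)$ from $2d\le t$ counts in the last round. It picks any multiset $y'$ of spanned rows with this value of $z$. By Lemma C.2, $Y+y'\equiv X_j$. Adding these representatives to $x_J$ gives a known multiset equivalent to $x$. The program outputs its value under $f$, which is $f(x)$. ∎

## Appendix D: Lower Bounds and Corollaries

A *linear query of weight $M$* returns $\sum_{u\in x}\phi(u)$, where $\phi$ is integer-valued and $\|\phi\|_1\le M$.

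Fix an integer $B\ge1$. We define a distribution $\mathcal D_r$ on subsets of $U_r=[B]^r\times\{0,1\}$, ordered lexicographically. Under $\mathcal D_0$, the set is $\{0\}$ or $\{1\}$ with equal probability. Under $\mathcal D_r$, draw a uniform $i\in[B]$ and independent $y_1,\dots,y_B\sim\mathcal D_{r-1}$, and let
$$x=\bigcup_{j\le i}\{j\}\times y_j.$$
Then $1\le|x|\le B^r$ and $\mathrm{Last}(x)=\mathrm{Last}(y_i)$.

**Lemma D.1.** *Let $\gamma=\sqrt{K\ln(2M+1)/(2B)}$. A randomized program that makes at most $K$ linear queries of weight $M$ in $r$ rounds errs on $\mathrm{Last}(x)$, for $x\sim\mathcal D_r$, with probability at least $1/2-r\gamma$.*

*Proof.* We use induction on $r$. The case $r=0$ is immediate. For $r\ge1$, fix the best seed. Let $\Phi$ be the vector of first-round queries, and put $Z_i=\sum_{j\le i}\Phi(\{j\}\times y_j)$. By independence, $I(Z_i;y_i)=H(Z_i)-H(Z_{i-1})$, where $H$ is now entropy in nats. These terms sum to $H(Z_B)\le K\ln(2M+1)$. By Pinsker's and Jensen's inequalities, the law of $(Z_i,y_i)$ is within total variation distance $\gamma$ of the product of its marginals, on average over $i$.

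We build a program with $r-1$ rounds for $y\sim\mathcal D_{r-1}$. It draws $i$, and draws $Z$ from the law of $Z_i$ independently of $y$. If $r=1$, it returns the original program's output on $Z$.

If $r\ge2$, let $\Phi'$ be the second-round queries that the original program makes after seeing $Z$. The new program asks for both $\Phi(\{i\}\times y)$ and $\Phi'(\{i\}\times y)$ in its first round. It then draws $y_1,\dots,y_{i-1}$ conditionally on $Z_{i-1}=Z-\Phi(\{i\}\times y)$, and guesses if this event has probability zero. It can now compute the original second-round answers for $y_i=y$. It simulates each later round with one round of its own.

The new program makes at most $K$ queries of weight $M$. If $(Z,y)$ had the joint law of $(Z_i,y_i)$, the simulation would be exact. So its error exceeds the original error by at most $\gamma$, and the induction hypothesis finishes the proof. ∎

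*Proof of Theorem 4.3.* Take $B=\lfloor h^{1/r}\rfloor$ and embed $[B]^r$ in $[h]$, preserving order. Counts are linear queries of weight $2h$. Error at most $1/3$ forces $r\gamma\ge1/6$, which is the stated bound. ∎

*Proof of Corollary 5.1.* For (a), apply the given predictor to the output of the program in Theorem 4.2. The prediction changes with probability at most $\beta$, and the loss lies in $[0,1]$. Some fixed seed does at least as well as the average.

For (b), take $h$ large and $B=\lfloor(h/(2\ln h))^{1/r}\rfloor$. Each group draws $x\sim\mathcal D_r$ and has target $Y=\mathrm{Last}(x)$. Its $i$-th row draws an independent uniform $v_i\in U_r$. The row shows $v_i$ if $v_i\in x$, and otherwise shows a blank that is smaller than all other values. The largest element of $x$ is missed with probability at most $e^{-h/(2B^r)}\le1/h$. So GroupByThenMax achieves loss at most $1/h$.

Condition on $v_1,\dots,v_h$, which are independent of $x$. Every count on the group is then a known constant plus a linear query of weight $h$ on $x$. The predictor's own row costs one more query. Clip the prediction $\hat Y$ to $[0,1]$, and guess $1$ with probability $\hat Y$. Lemma D.1 with $K\le h^c+1$ gives $\mathbb E|Y-\hat Y|\ge1/2-o(1)$. Jensen's inequality gives $\mathbb E(Y-\hat Y)^2\ge1/4-o(1)$. ∎

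*Proof of Corollary 5.2.* Use one pass for each round, and maintain each count modulo $h+1$. To shorten the seed, we follow Newman (1991). Start from error $\beta/2$. There are at most $(|U|+1)^h$ groups, so by Hoeffding's inequality some list of $O(hL/\beta^2)$ seeds has error rate at most $\beta$ on every group. The algorithm stores a random index into this list. ∎
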